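# The cost of losing bids in the asynchronous auction algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel auction algorithm wastes a bid whenever a competing processor gets to the object first. We determine the worst-case number of bids, winning and losing, when $P$ processors solve an assignment problem with $n$ persons. Delays are arbitrary, but each bid must use prices read after its computation began. With arbitrary tie-breaking, an $\epsilon$-scaling phase with a constant scaling factor takes $O(n^2(1+\log P))$ bids. If benefits and prices are multiples of $\epsilon$ and ties are broken at random, it takes $O(n^2)$ bids with high probability, as it does on one processor. This holds for every $P$, even when the scheduler sees all past random choices. For complete problems without scaling, the corresponding overhead factors are $P$ and $\log P$. All four bounds are of the best possible order.

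**Keywords.** Assignment problem; auction algorithm; asynchronous implementation; $\epsilon$-scaling; wasted work; randomization.

## 1. Introduction

We consider the problem of matching $n$ persons with $n$ objects so as to maximize the total benefit. In the auction algorithm [4], a person without an object bids for one that is best at the current prices, raises its price by at least $\epsilon$, and displaces its owner. Bertsekas and Castañon [5] proved that the algorithm remains valid when bids are computed from outdated prices. They also found that good asynchronous implementations are faster than synchronous ones.

Validity does not limit the number of *losing* bids, which are rejected because the price has moved in the meantime. These bids matter in practice. Of the two asynchronous hybrid codes in [5], one took almost twice as long as the other for this reason. Since one accepted bid can spoil the work of the other $P-1$ processors, the serial analysis gives only $P$ times the serial number of bids. For a scaling phase this is $O(n^2P)$, which is cubic when every person has a processor.

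In this paper we ask how much of this waste can actually occur. We allow arbitrary delays, and require that the prices used in a bid be read after the computation of that bid starts. The worst-case number of bids in a run with a fixed $\epsilon$ is then as follows.

| Initial conditions | Arbitrary ties | Random ties |
|---|---|---|
| Any feasible problem, prices within $Kn\epsilon$ of dual optimality | $\Theta(n^2(K+\log P))$ | $\Theta(n^2K)$ |
| Complete problem, benefits in $[0,L\epsilon]$, zero prices | $\Theta(nLP)$ | $\Theta(nL\log P)$ |

Here $K\ge2$ and $L\ge1$ are integers. The last column assumes that benefits, prices and increments are multiples of $\epsilon$. The lower bounds use the standard bidding increment, and hold for $n$ a power of two and $2\le P\le n/8$.

A scaling phase with a constant scaling factor corresponds to the first row with constant $K$. Thus scaling, which was introduced to shorten price wars, also reduces the worst-case overhead of concurrency from $P$ to $\log P$. Random tie-breaking alone achieves the same reduction, and the two together reduce the overhead to a constant. In particular, a problem with integer benefits of magnitude at most $C$ can be solved exactly with $O(n^2\log(nC))$ expected bids, whatever the number and the speeds of the processors.

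Bertsekas and Eckstein [6] give an $O(nE\log(nC))$ bound for a serial scaled auction, where $E$ is the number of admissible pairs. On dense problems our randomized bound gives this operation count for asynchronous execution. We know of no earlier bound for losing bids that is independent of the delays and of the serial order. Our starting point is a tradeoff between the number of unassigned persons and the change in their dual variables. Such inequalities are familiar from Gabow and Tarjan [9] and Orlin and Ahuja [13]. We apply one between two arbitrary times, in order to limit the number of persons who collide at an object.

Dobzinski, Nisan and Oren [8] studied the rule of bidding for a random best object. They proved that $O(\delta^{-2}\log n)$ synchronous rounds give a $(1+\delta)$-approximate maximum cardinality matching. Later auctions of Assadi, Liu and Tarjan [3] and Liu, Ke and Khuller [12] also proceed in rounds. An asynchronous scheduler creates a further difficulty: it can wait for a person's random choice and then arrange for exactly that object to be taken.

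A similar difficulty arises in the Write-All problem [2,7]. Anderson and Woll [2] bound the contention of random permutations by a union bound over all orders in which the tasks may be completed. We borrow this idea. In an auction, however, the candidate sets depend on the execution, and a complete order costs about $\log n$ bits per price change to describe. Our argument handles adaptively determined sets and describes only the order of the objects currently being bid for. Wasted work has also been studied for incremental algorithms under relaxed schedulers [1].

In Section 2 we give the model and the basic inequality. Sections 3 and 4 treat arbitrary and random tie-breaking, and Section 5 gives the matching examples. In Section 6 we apply the results to scaled, approximate and hybrid implementations. Throughout, $\log$ has base 2.

## 2. The asynchronous auction algorithm

Person $i$ may receive any object $j$ in a set $A(i)$, with benefit $a_{ij}$. We assume that $|A(i)|\ge2$ and that a complete assignment exists. For prices $p$, define the profit of person $i$ and the dual value by

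$$\pi_i=\max_{j\in A(i)}\{a_{ij}-p_j\},\qquad \Phi=\sum_j p_j+\sum_i\pi_i .$$

Summing $a_{ij}\le p_j+\pi_i$ over an optimal assignment shows that $\Phi\ge V^*$, the optimal benefit. An assignment satisfies *$\epsilon$-complementary slackness* ($\epsilon$-CS) if $a_{ij}-p_j\ge\pi_i-\epsilon$ for each of its pairs. A complete assignment satisfying $\epsilon$-CS has benefit at least $\Phi-n\epsilon$.

A *run* begins with some prices and the empty assignment, and ends when the assignment is complete. A bid of person $i$ has four steps.

1. *Start.* A processor takes up person $i$.
2. *Reading.* It reads the prices of the objects in $A(i)$, in any order and at any times. Let $q_j$ be the price read for $j$, and let $v=\max_{j\in A(i)}\{a_{ij}-q_j\}$.
3. *Choice.* It chooses an object $j$ attaining $v$ and an amount $\beta=q_j+\gamma$, where
$$\epsilon\le\gamma\le\epsilon+v-w,\qquad w=\max_{k\in A(i),\,k\ne j}\{a_{ik}-q_k\}.$$
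The largest such $\gamma$ is the *standard increment*.
4. *Settlement.* In one indivisible step, $\beta$ is compared with the current price $p_j$. If $\beta\ge p_j+\epsilon$, the bid is accepted: the price becomes $\beta$ and $i$ replaces the owner of $j$, if any. Otherwise nothing changes.

A bid is *in progress* from its start to its settlement. A scheduler interleaves the steps of different bids, subject to two assumptions.

**Assumption 1.** A bid is started only for an unassigned person who has no bid in progress, and all the prices it uses are read after its start.

**Assumption 2.** At most $P$ bids are in progress at any time, where $1\le P\le n$.

These assumptions cover the asynchronous Jacobi implementation of [5]. They also cover the synchronous implementations, by settling the bids of an iteration in decreasing order of amount. Some condition like Assumption 1 is needed, since otherwise a person could repeat one obsolete bid arbitrarily often. We relax it in Section 6.3.

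By the *number of bids* we mean the number settled. Every execution has the following properties.

(a) Each price change is an increase of at least $\epsilon$. An assigned object remains assigned, and an unassigned object has its initial price.

(b) The assignment satisfies $\epsilon$-CS. Indeed, at acceptance we have $a_{ij}-\beta\ge w-\epsilon\ge a_{ik}-p_k-\epsilon$ for all $k\ne j$ in $A(i)$, and later increases of $p_k$ preserve this.

(c) After a bid for $j$ is settled, $p_j>q_j$. Indeed, the bid is accepted if the price is still $q_j$.

We measure the quality of the initial prices by an integer $K\ge1$ such that

$$\Phi(0)-V^*\le Kn\epsilon. \tag{1}$$

Condition (1) holds whenever some complete assignment satisfies $K\epsilon$-CS with the initial prices. Under $\epsilon$-scaling, the preceding phase supplies such an assignment.

### 2.1. The profits of unassigned persons

In all proofs we choose units so that $\epsilon=1$. Let $U(t)$ be the set of persons unassigned at time $t$, and put

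$$\lambda_i(t)=\pi_i(0)-\pi_i(t),\qquad \Lambda=(K+1)n .$$

**Lemma 1.** *For any times $t\le t'$,*

$$0\le\sum_{i\in U(t')}\bigl(\pi_i(t)-\pi_i(t')\bigr)\le\Phi(t)-\Phi(t')+n. \tag{2}$$

*Consequently, under condition (1), we have at all times*

$$\sum_{i\in U(t)}\lambda_i(t)\le\Lambda,\qquad V^*\le\Phi(t)\le V^*+\Lambda. \tag{3}$$

**Proof.** Profits never increase, which gives the first inequality. If $(i,j)$ is an assigned pair at time $t'$, then
$$p_j(t')+\pi_i(t')\le a_{ij}+1\le p_j(t)+\pi_i(t)+1.$$
An object unassigned at $t'$ has the same price at both times. Adding over all persons and objects gives (2). To obtain (3), apply (2) from time $0$ and use $\Phi\ge V^*$. □

The *depth* of a bid of person $i$ is $\ell=\pi_i(0)-v$. If the bid starts at time $t$ and makes its choice at time $t'$, then $\pi_i(t')\le v\le\pi_i(t)$. The person is unassigned while the bid is in progress, so

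$$0\le\lambda_i(t)\le\ell\le\lambda_i(t')\le\Lambda. \tag{4}$$

Every object $j$ attaining $v$ satisfies

$$0\le q_j-p_j(0)=a_{ij}-p_j(0)-v\le\ell. \tag{5}$$

Call the bid *slow* if $\pi_i(t)-\pi_i(t')\ge1$, and *steady* otherwise. The bids of one person occupy disjoint time intervals. Hence, by (4),

$$\text{there are at most } n\Lambda \text{ slow bids.} \tag{6}$$

Finally, a *quote* is a pair $(j,q)$, where $q$ is a price that $j$ has at some time. The quote *expires* when $p_j$ rises above $q$. We say that a bid for $j$ chooses the quote $(j,q_j)$. Such a bid starts before the quote expires and, by (c), cannot be settled before it expires. This gives one more property.

(d) All settled bids that choose a given quote are in progress just before it expires. In particular, there are at most $P$ of them.

## 3. Arbitrary tie-breaking

If many persons bid for an object after its price has risen substantially, then all of them have lost substantial profit. By Lemma 1, this forces a decrease in the dual value, up to an error of $n$. We arrange to incur this error only once each time the number of competing persons is halved.

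**Proposition 1.** *Let Assumptions 1 and 2 and condition (1) hold. For arbitrary real benefits, tie-breaking and scheduling, the number of bids is at most*

$$n^2(3K+10+2\log P).$$

**Proof.** Fix an object $j$ that receives at least one settled steady bid. Let $y_0<y_1<\cdots$ be its successive prices, and let $t_s$ be the time just before $(j,y_s)$ expires. Let $k_s$ be the number of settled steady bids that choose this quote. We have $k_s\le P$ by (d), and $k_s=0$ for $s>\Lambda$ by (4) and (5).

By (d), these $k_s$ bids belong to distinct persons in $U(t_s)$. Each is steady and started before $t_s$, so its person $i$ satisfies

$$\pi_i(t_s)<a_{ij}-y_s+1.$$

For $r\le s$ we also have $\pi_i(t_r)\ge a_{ij}-y_r\ge a_{ij}-y_s+(s-r)$. Thus (2) gives

$$k_s\max\{s-r-1,0\}\le\Phi(t_r)-\Phi(t_s)+n. \tag{7}$$

Let $m=\lfloor\log\max_s k_s\rfloor\le\log P$. For $c=0,\dots,m$, let $s_c$ be the largest $s$ with $k_s\ge2^c$, and put $s_{m+1}=0$. Then $s_0\ge s_1\ge\cdots\ge s_{m+1}$.

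Apply (7) with $s=s_c$ and $r=s_{c+1}$, and add over $c$. The dual values telescope, and (3) gives

$$\sum_{c=0}^m2^c(s_c-s_{c+1})\le\Lambda+(m+1)n+2^{m+1}\le\Lambda+n\log P+3n.$$

If $s_{c+1}<s\le s_c$, then $k_s<2^{c+1}$. Therefore

$$\sum_s k_s\le k_0+2\sum_{c=0}^m2^c(s_c-s_{c+1})\le2\Lambda+2n\log P+7n.$$

Adding over the objects and including the slow bids counted in (6) proves the result. □

The cost of concurrency in this bound is additive. When $K\ge\log P$, the bound already has the serial order.

## 4. Random tie-breaking

We now impose the following rule. Section 6.1 shows that it is compatible with exact solution of the original problem.

**Assumption 3.** Benefits, initial prices and increments are integer multiples of $\epsilon$. Conditional on the entire past, each choice is uniformly distributed over the objects attaining $v$.

If the benefits and initial prices are multiples of $\epsilon$, so are all standard increments. The scheduler may use all choices already made, including those of bids that it has not yet allowed to settle.

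Call the set of quotes $(j,q_j)$ attaining $v$ the *menu* of the bid, and imagine it sorted by time of expiry. If the bid chooses a quote beyond the first quarter, then a quarter of the menu is gone when the person next bids. Repeated failure with little progress therefore requires repeated choices in the first quarter. This would be unlikely for a fixed order, but the scheduler controls the order. The next proof shows that the relevant part of the order has a short description.

**Lemma 2.** *Let Assumptions 1 and 3 hold, and let $H$ and $Q$ be positive integers. Consider a family of bids in which membership is determined by the history preceding the bid's choice. Suppose that, in every execution, all members have depth less than $H$ and at most $Q$ members are in progress at any time. Then for every $z\ge0$, the number $M$ of members satisfies*

$$\Pr\{M\ge nH(21+6\log Q)+z\}\le2^{-z}.$$

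**Proof.** Put $T=nH$. By (5), all menus of members lie in a fixed set of $T$ pairs $(j,q)$.

Group the members into at most $T$ *series*, each consisting of the members with a given person and depth. All members of a series have the same value $v$. Suppose $(j,q)$ is in the menu of a member, and an earlier member of the series read the price $q'$ for $j$. Then $q'\le q$, so
$$v\ge a_{ij}-q'\ge a_{ij}-q=v.$$
Thus $(j,q)$ was in the earlier menu too. Moreover, it had not expired when the earlier member was settled, because it was read afterwards. Hence the menus in a series decrease, and each omits the quotes that expired by the preceding settlement.

At the time of a member's choice, call a quote *claimed* if it has not expired and some member has already chosen it. By (c), that member is still in progress. There are therefore at most $Q-1$ claimed quotes. Call a quote *new* if it is neither expired nor claimed.

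For the analysis, order each member's menu as follows:

- first the expired quotes, by object index;
- then the claimed quotes, in the order in which they will expire, with any that never expire placed last by object index;
- then the new quotes, by object index.

Let $d$ be the size of the menu and $k$ the position of the chosen quote. Call the member *early* if $k\le d/4$. We bound the members that are not early in three groups.

(i) *The chosen quote is new.* From then on it is claimed or expired. There are at most $T$ such members.

(ii) *The chosen quote is not new, and $d\le8Q$.* If this member is settled, then by (c) the first $k$ quotes have all expired by that time. The next menu in its series, if there is one, has size less than $3d/4$. Since $\log(4/3)>2/5$, each series has at most $1+\frac52\log(8Q)$ such members.

(iii) *The chosen quote is not new, and $d>8Q$.* Here $k>2Q$, so the menu contains more than $Q$ expired quotes. Each of them expired after this member read it, hence while the member was in progress. There are at most $T$ expirations, and each occurs during at most $Q$ members. There are therefore at most $T$ such members.

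It follows that in every execution the number of members that are not early is at most

$$B=T\left(\tfrac{21}{2}+\tfrac52\log Q\right). \tag{8}$$

Being early depends on the future. To remove this dependence, fix a string $\alpha\in\{1,\dots,Q\}^T$ and use it to maintain a list of the claimed quotes. On the $u$th occasion that a member chooses a new quote, insert that quote at position $\alpha_u$, or at the end if the list is too short. Delete a quote when it expires. Define *$\alpha$-early* in the same way as early, but using this list to order the claimed quotes.

The list never has more than $Q$ entries, and there are at most $T$ insertions. So for every execution, some $\alpha$ keeps the list in the order of expiry used above. For that $\alpha$, early and $\alpha$-early coincide.

On the other hand, for a fixed $\alpha$, the order of each menu is determined before the choice. Each member is then $\alpha$-early with conditional probability at most $1/4$. Number the members in order of choice. For any fixed set $S$ of indices, the probability that all these members exist and are $\alpha$-early is at most $4^{-|S|}$.

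If $M\ge m$, then by (8) at least $m-B$ of the first $m$ members are early. A union bound over $\alpha$ and over $S\subset\{1,\dots,m\}$ gives

$$\Pr\{M\ge m\}\le Q^T\,2^m\,4^{-(m-B)}=2^{\,T(21+6\log Q)-m}.$$

Take $m=\lceil T(21+6\log Q)+z\rceil$. □

The factor $\log Q$ depends only on concurrency within the family. By (3), deep bids have little concurrency, while shallow bids have few quotes to choose from. These two effects make the total a convergent series.

**Proposition 2.** *Let Assumptions 1–3 and condition (1) hold. For every $P$ and every scheduler, with probability at least $1-2^{-n}$ the number of bids is at most*

$$140(K+1)n^2.$$

*The expected number of bids is $O(Kn^2)$.*

**Proof.** There are at most $n\Lambda$ slow bids. By (5) and (d), at most $nP\le n\Lambda$ settled bids have depth zero.

For $c=0,\dots,\lfloor\log\Lambda\rfloor$, let $F_c$ be the family of steady bids whose depth satisfies

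$$\Lambda2^{-c-1}<\ell\le\Lambda2^{-c}.$$

These families contain all remaining bids, and membership is known before the choice. Profits are integers, so a steady bid has $\lambda_i=\ell$ at its start, and $\lambda_i\ge\ell$ for as long as it is in progress. By (3), at most $2^{c+1}$ members of $F_c$ are in progress at once.

Apply Lemma 2 with
$$Q=2^{c+1},\qquad H=\lfloor\Lambda2^{-c}\rfloor+1\le2\Lambda2^{-c},\qquad z=n+c+1.$$
Since $\Lambda2^{-c}\ge1$, we have $z\le n\Lambda2^{-c}(c+2)$. Except with probability $2^{-n-c-1}$, it follows that

$$|F_c|\le n\Lambda2^{-c}(56+13c).$$

These bounds add to at most $138n\Lambda$, and the exceptional probabilities add to at most $2^{-n}$. This proves the first claim. The expectation follows by using Proposition 1 on the exceptional event. □

We can also treat an unscaled auction on a complete problem, that is, one in which every $A(i)$ contains all objects.

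**Proposition 3.** *Let Assumptions 1 and 2 hold for a complete problem with zero initial prices and $0\le a_{ij}\le L\epsilon$, where $L$ is a positive integer. There are at most $n(L+1)P$ bids. If Assumption 3 also holds, then with probability at least $1-2^{-n(L+1)}$ there are at most*

$$n(L+1)(22+6\log P).$$

**Proof.** While some person is unassigned, some object is unassigned and has price zero. Every bid therefore has $v\ge0$ and depth at most $L$. By (5), at most $n(L+1)$ quotes are ever chosen, so (d) gives the first bound. For the second, apply Lemma 2 to all bids, with $H=L+1$, $Q=P$ and $z=n(L+1)$. □

## 5. Examples attaining the bounds

In this section $\epsilon=1$, all benefits are integers, and all initial prices are zero.

### 5.1. Bids that no implementation avoids

**Proposition 4.** *For even $n\ge4$ and $K\ge2$, there is a problem satisfying (1) on which every completed run has at least $(K-1)n^2/8$ accepted bids.*

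**Proof.** Let $m=n/2$. Take $m$ *core objects*, and $m$ *core persons* who may receive exactly these objects, with benefit zero. Add objects $o_1,\dots,o_m$ and persons $e_1,\dots,e_m$. For $t<m$, person $e_t$ may receive $o_t$ with benefit $0$ or $o_{t+1}$ with benefit $K$. Person $e_m$ may receive $o_m$ with benefit $0$ or any core object with benefit $K$.

Every complete assignment gives the core to the core persons, and hence gives $o_t$ to $e_t$ for all $t$. It satisfies $K$-CS at zero prices, so (1) holds. At termination, 1-CS for $e_1,\dots,e_m$ in turn shows that every core price is at least $m(K-1)$.

Any owner of a core object values all core objects equally. By (a) and (b), two core prices therefore never differ by more than 1, and one bid raises a core price by at most 2. At least $m^2(K-1)/2$ bids must be accepted. □

### 5.2. The logarithm with arbitrary ties

We want $k$ persons to compete over $\Omega(n)$ objects while the prices of these objects rise by $\Omega(n/k)$, for each of logarithmically many values of $k$. To delay the persons for this long, we reuse a single path at every scale. Repeated merging of paths is a device from lower bounds for online matching [10]. Sweeps that travel along a path and back, raising its prices by 2, were used by Konrad, Naidu, Walton and Wang [11] for a quadratic lower bound on auction rounds.

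**Proposition 5.** *Let $n$ be a power of two and $2\le P\le n/8$. There is a feasible problem with benefits in $\{0,1\}$, hence satisfying (1) with $K=1$, on which a suitable schedule and suitable tie-breaking produce at least*

$$\tfrac1{32}\,n^2\lfloor\log P\rfloor$$

*bids with standard increments. The execution consists of synchronous iterations with at most $P$ bidders each.*

**Proof.** We first construct a problem with $2N$ persons, where $N=n/4$, and an execution with *unit* increments and at most $P'=\lfloor P/2\rfloor$ bidders per iteration.

*The problem.* There are $N$ core objects and $N$ path objects, the latter arranged in a line. There are $N$ core persons, who may receive only core objects. Between each two consecutive path objects is a *link person*, who may receive either of them or any core object. One further person may receive any object, which makes the problem feasible. This person is not scheduled during the part of the execution that we describe.

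Core objects have benefit 1 and path objects have benefit 0. Define the *cost* of an object as its price minus its benefit. A bid must be for an admissible object of least cost.

Divide the path into dyadic *blocks* of sizes $1,2,4,\dots,N$. The *top* of a block is the end adjacent to its sibling, and the other end is its *bottom*. For the whole path, choose the top arbitrarily. The link person between two siblings is their *leader*.

List a block of size $R$ from bottom to top as $o_0,\dots,o_{R-1}$, and let $e_t$ be the link between $o_{t-1}$ and $o_t$. For $R=2r$ and $r\le b\le R-1$, say that the block is in *state $b$* if $o_0$ is unassigned, each $e_t$ owns $o_t$, and

$$p(o_t)=\begin{cases}t,&0\le t\le r,\\ 2r-t,&r\le t\le b,\\ t-2(b-r),&b\le t\le R-1.\end{cases} \tag{9}$$

Its top then has the odd price $u=2R-1-2b$. In state $R-1$ we have $u=1$. In state $r$ we have $p(o_t)=t$ for all $t$, and we call the block a *ramp*. A single unassigned object of price zero is also a ramp.

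We use three operations. Before and after each of them, the core persons own the core, and all core objects have a common cost $h$.

*Join.* Suppose two sibling blocks of size $R$ are ramps, their leader is unassigned, and $h\ge R-1$. The leader takes the top of the sibling that contains the top of the parent block. In that sibling, each displaced $e_t$ takes $o_{t-1}$, until $o_0$ is assigned. Each bid is for a cheapest adjacent path object, of cost at most $R-1\le h$, so it is valid. All prices in this sibling rise by 1, and the parent is now in state $2R-1$.

*Block sweep.* Suppose a block is in state $b>r$ with top price $u$, and $h\ge u+1$. Suppose also that its leader is unassigned and its sibling's top costs at least $u$.

The leader takes the top. Then $e_t$ takes $o_{t-1}$ for $t=R-1,\dots,b+1$. This raises each of $o_b,\dots,o_{R-1}$ by 1. The displaced $e_b$ now finds $o_{b-1}$ and $o_b$ tied, and retakes $o_b$. Next, for $t=b+1,\dots,R-1$, the displaced $e_t$ finds $o_{t-1}$ and $o_t$ tied, and retakes $o_t$.

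Every bid is for a cheapest adjacent path object, of cost at most $u+1\le h$. At the end the leader is unassigned again, and $o_b,\dots,o_{R-1}$ have each risen by 2. By (9), the block is in state $b-1$.

*Core sweep.* Suppose $k$ leaders are unassigned, and all their adjacent path objects cost $h+1$. Let core person $f_t$ own core object $g_t$, for $t=1,\dots,N$.

One leader takes $g_1$, and $f_t$ takes $g_{t+1}$ for $t=1,\dots,N-1$. All core objects now cost $h+1$. Then $f_t$ retakes $g_t$ for $t=N,\dots,1$. The leader is unassigned again and the core cost is $h+2$.

Each of these $2N$ bids is for a cheapest core object, of cost at most $h+1$. That object is also best for the other $k-1$ leaders. If $k\le P'$, we let all of them bid for it in the same iteration and lose. The sweep then contains $2Nk$ bids.

*The schedule.* First each core person takes a different core object, so that $h=0$. Then all sibling blocks of size 1 are joined. We continue with stages $R=2,4,\dots,N/2$.

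At the start of stage $R$, all blocks of size $R$ are in state $R-1$, so their common top price is $u=1$. Their $k=N/(2R)$ leaders are unassigned. The core cost is $h=0$ if $R=2$, and $h=R/2$ otherwise. While $h<R$, do the following:

- if $u<h$, sweep every block of size $R$ once, which raises $u$ by 2;
- if $u=h+1$, sweep the core, which raises $h$ by 2.

Throughout, $u$ is odd, $h$ is even and $u\le h+1$, so exactly one case applies. In the first case $u\le R-3$, so $b>r$ and the block sweeps are valid. The last operation raises $h$ from $R-2$ to $R$, at which point $u=R-1$ and all blocks are ramps. We join all siblings, which establishes the starting conditions of the next stage.

Stage $R$ has at least $R/4$ core sweeps. If $k\le P'$, it therefore has at least
$$(R/4)\cdot2N\cdot N/(2R)=N^2/4$$
bids. As $k$ runs through $N/4,\dots,2,1$, there are $\lfloor\log P'\rfloor+1=\lfloor\log P\rfloor$ such stages.

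*Standard increments.* Make two copies of each person and object. Both copies of $i$ may receive both copies of each $j\in A(i)$, with benefit $a_{ij}$. Replace each bid of $i$ for $j$ by two bids in the same iteration, the first copy of $i$ choosing the first copy of $j$ and the second choosing the second.

By induction, the two copies of an object have equal prices at the start of each iteration. Thus $v=w$ for every bid, and the standard increment is 1. The new problem has $4N=n$ persons. Its execution has at most $2P'\le P$ bidders per iteration and at least $\frac12N^2\lfloor\log P\rfloor$ bids. □

### 5.3. Complete problems without scaling

The next example uses a pigeonhole adversary of the kind familiar from Write-All lower bounds [7].

**Proposition 6.** *Let $2\le P\le n/2$ and let $L$ be a positive integer. There is a complete problem with benefits in $\{0,L\}$ on which, with standard increments, a scheduler can force at least $\frac14nL\ln P$ bids under every tie-breaking rule. If ties go to the object of lowest index, it can force at least $\frac14nL(P-1)$ bids.*

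**Proof.** Form $\lfloor n/(2P)\rfloor\ge n/(4P)$ disjoint groups, each with $2P$ persons and $P$ objects. Pairs within a group have benefit $L$, and all other pairs have benefit zero. The scheduler treats the groups one at a time.

Within a group we proceed through levels $h=0,\dots,L-1$. At the start of level $h$, no bid is in progress, at least $P-1$ of the group's objects have price $h$, and any other has price $h+1$. The best objects for the group's persons are exactly its objects of price $h$. At least $P$ of these persons are always unassigned.

The scheduler starts bids and carries each through its choice, until $P$ are in progress. If $k$ objects still have price $h$, one of them has been chosen by at least $P/k$ bids. The scheduler settles all bids for that object, and repeats.

When $k\ge2$, these bids all saw a tie, so the price becomes $h+1$. When $k=1$, all bids in progress are settled, and the price becomes $h+1$ or $h+2$. This gives the starting conditions for the next level.

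Each level thus has at least $\sum_{k=1}^{P-1}P/k\ge P\ln P$ bids. Under the lowest index rule, all $P$ bids choose the same object at every step, so each level has at least $P(P-1)$ bids. Multiplying by the numbers of levels and groups proves both claims. □

Propositions 1–6 establish the table of Section 1. They also show that, in both rows, no tie-breaking rule has a better worst-case order than uniform random choice.

## 6. Consequences for implementations

### 6.1. Exact solution by $\epsilon$-scaling

Suppose the benefits are integers of magnitude at most $C$, where $C\ge1$. Multiply them by $n+1$ and perform successive runs with

$$\epsilon=2^k,\qquad k=\lceil\log((n+1)C)\rceil,\dots,1,0.$$

Each run uses standard increments and the multiplied benefits rounded down to multiples of $\epsilon$, as in cost scaling [9]. The first run starts at zero prices. Each later run starts when the preceding one has ended, and inherits its prices.

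**Proposition 7.** *Under Assumptions 1 and 2, this method finds an optimal assignment with $O(n^2(1+\log P)\log(nC))$ bids. With uniform random tie-breaking, the expected number of bids is $O(n^2\log(nC))$ for every $P$ and every scheduler.*

**Proof.** In the first run all rounded benefits lie in $[-\epsilon,\epsilon]$, so (1) holds with $K=2$. On passing to a later run with parameter $\epsilon$, each rounded benefit increases by $0$ or $\epsilon$. The preceding assignment satisfied $2\epsilon$-CS, so it now satisfies $3\epsilon$-CS, and (1) holds with $K=3$.

All prices remain multiples of the current $\epsilon$, so Propositions 1 and 2 apply to each run. The last run has no rounding, and its assignment is within $n$ of optimal. Since the benefits of all assignments are multiples of $n+1$, it is optimal. □

A bid takes $O(\max_i|A(i)|)$ operations. If this maximum is $O(E/n)$, as it is for dense or regular problems, the expected work is $O(nE\log(nC))$. This count excludes time spent waiting for locks or for work.

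### 6.2. Time to reach an approximate solution

Consider the complete problem of Proposition 3, under Assumptions 1–3. Suppose that each bid takes at most one time unit, and that $P$ bids are in progress whenever at least $P$ persons are unassigned. With the probability stated there, fewer than $P$ persons remain unassigned after time

$$1+\frac{n(L+1)(22+6\log P)}{P}.$$

At that point, $\epsilon$-CS and $\Phi\ge V^*$ show that the partial assignment has benefit at least $V^*-n\epsilon-(P-1)L\epsilon$. For $L\le n$, taking $P=\lceil n/L\rceil$ gives an error of at most $2n\epsilon$ in time $O(L^2\log n)$. This is an asynchronous counterpart, with weights and additive error, of the round bound in [8].

### 6.3. Hybrid implementations

In the hybrid implementations of [5], a bid may use search results left over from an earlier bid of the same person. To allow a bounded amount of such reuse, weaken the last clause of Assumption 1 as follows. For a fixed integer $g\ge0$, every price used in a bid was read after the start of that person's $g$th preceding bid, if there is one. Random choices, when used, are still made afresh among all objects attaining $v$.

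**Proposition 8.** *Under this weaker assumption and condition (1), a run has $O((g+1)n^2(K+\log n))$ bids. Under Assumption 3 in addition, it has $O((g+1)Kn^2)$ expected bids.*

**Proof.** Properties (a)–(c) and Lemma 1 remain valid. Just before a bid is accepted, we have $a_{ij}-p_j\ge a_{ij}-\beta+1\ge w$. So $j$ is best for $i$ at the current prices, and $p_j-p_j(0)\le\lambda_i\le\Lambda$. At most $n(\Lambda+1)$ bids are therefore accepted.

Cut each person's sequence of bids after every acceptance. This gives at most $n(\Lambda+2)$ pieces in all, and the person is continuously unassigned during each piece. Set aside the first $g$ bids of every piece, which accounts for $O(gKn^2)$ bids.

For each remaining bid, regard its start as that of the $g$th preceding bid. Color it by its index in the person's sequence, modulo $g+1$. The bids of one color then satisfy Assumptions 1 and 2 with $P=n$. The proofs of Propositions 1 and 2 apply to each color separately, since bids outside the collection being counted enter those proofs only through (a)–(c) and Lemma 1. Adding over the colors gives the result. □

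## 7. Conclusions

When each bid reads its prices afresh, $\epsilon$-scaling limits the worst-case overhead of concurrent bidding to a logarithmic factor. Rounding and random tie-breaking reduce it to a constant, with no bound on the delays and no further coordination among the processors.

These results compare worst cases, and do not compare serial and parallel runs on each individual problem. The constants have not been optimized, and Proposition 2 improves on Proposition 1 only asymptotically. Our lower bounds concern a single run. The example of Proposition 5 also breaks ties in a way that depends on the history, and we do not know whether its logarithm can be forced when each person uses a fixed order.
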